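# On compact cores of nonconvex differential inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The reachable set of a nonconvex differential inclusion need not be closed, or even Borel. We prove that an integrably bounded Lipschitz inclusion in $\mathbb R^n$ nevertheless has, for every $\varepsilon>0$, a $W^{1,1}$-compact set $K$ of ordinary trajectories such that the uniform distance from any trajectory to $K$ is at most $\varepsilon$ times its $W^{1,1}$-distance to $K$. A local version, with one extra scalar variable, holds for unbounded inclusions whose Lipschitz constant grows linearly with the velocity. We draw two consequences for such inclusions, assumed uniformly bounded and Lipschitz near the terminal point if the end-time is variable. The Euler–Lagrange conditions follow from a finite-dimensional multiplier rule on a closed set. An admissible trajectory that violates them can be deformed continuously, through admissible trajectories, with strictly decreasing cost.

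**Keywords:** differential inclusion, reachable set, necessary optimality condition, Young measure, curve of descent.

## 1. Introduction

In his paper on variable end-time problems, Ioffe (2005) proposes to state necessary conditions through coderivatives of *subflows*, which are closed parts of the reachability relation. This raises a basic question. Without convexity the whole relation need not be closed, while a small closed part of it has too many normals to be informative. Is there a closed part so large that its normals still obey the Euler–Lagrange and Weierstrass conditions?

We show that there is, if one gives up the semigroup property of subflows and adds a scalar variable that measures the distance to the reference trajectory. The reason is a general fact about solution sets. They contain strongly compact subsets, which we call *cores*, such that every variation of every element can be reproduced within the subset with a small relative error. The core depends on neither the cost nor the constraints. For bounded inclusions this means that one compact set supplies Ekeland points for all functionals that are Lipschitz in the uniform norm.

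The known sources of compactness do not give this. Relaxation (Warga, 1972) adds trajectories and may change the value of a constrained problem (Palladino and Vinter, 2014). The continuous selections of Cellina (1988) and Bressan and Crasta (1994) give compact families of ordinary trajectories, but no information on normals. Finite packets of needle variations serve the purpose for smooth control systems, but a nonconvex Lipschitz mapping may have no continuous selection at all. Accordingly, the Euler–Lagrange theorem for nonconvex inclusions (Ioffe, 1997; Vinter, 2000) is proved through completeness and the principle of Ekeland (1974). For estimates of coderivatives of reachable maps by discretization, see Pang (2011).

Compactness also gives conclusions that these proofs do not. When the necessary conditions fail, they produce a sequence of better trajectories. We obtain a continuous curve of them.

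Several ideas are borrowed. Linear functionals are used to single out ordinary controls in Olech (1966) and Bressan, Mazzola and Nguyen (2016). The alternating scheme of Section 4 is of Lyusternik–Graves type. The passage from descent steps to curves in a compact space is classical; see Drusvyatskiy, Ioffe and Lewis (2015). The main new ingredient is Proposition 3.2.

Throughout, $\partial$ and $N(S,\cdot)$ denote the limiting subdifferential and normal cone (Rockafellar and Wets, 1998), and $B$ is the closed unit ball of $\mathbb R^n$.

## 2. Statement of the problem and the main results

Let $X$ be the set of absolutely continuous solutions of
$$\dot x\in F(t,x)\quad\text{a.e. on }[0,1],\qquad x(0)=x_0\in\mathbb R^n .$$
We write
$$\|x\|=\max_t|x(t)|,\qquad d(x,y)=\int_0^1|\dot x-\dot y|\,dt .$$
We begin with the classical hypotheses:

$(\mathbf A_1)$ the sets $F(t,x)$ are nonempty and closed, and $F(\cdot,x)$ is measurable for each $x$;

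$(\mathbf B)$ there is a summable $k(t)\ge0$ such that, for all $t,x,x'$,
$$F(t,x)\subset k(t)B,\qquad F(t,x)\subset F(t,x')+k(t)|x-x'|B .$$

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,1]$ which is positive on $(0,\infty)$.

**THEOREM 2.1** *Assume $(\mathbf A_1)$ and $(\mathbf B)$. Let $A\subset X$ be nonempty and $d$-compact, and let $\omega$ be a modulus. Then there is a $d$-compact set $K$, $A\subset K\subset X$, such that for any $x\in K$ and $y\in X$ there is a $z\in K$ with*
$$\|z-y\|\le\omega\big(d(x,A)+d(x,y)\big)\,d(x,y).\tag{1}$$

Take $\omega\equiv\varepsilon$, and let $J$ be any functional with Lipschitz constant one in the uniform norm. Then $J$ attains its minimum on $K$, and by (1) every minimizer $x$ satisfies
$$J(y)+\varepsilon\, d(x,y)\ge J(x)\quad\text{for all }y\in X .$$

For unbounded inclusions we fix $\bar x\in X$ and use the hypothesis of Ioffe (2005):

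$(\mathbf A_2)$ there are $\varepsilon_0\in(0,1]$, $\beta\ge0$ and a summable $k(t)\ge0$ such that
$$\operatorname{dist}(v,F(t,x'))\le(k(t)+\beta|v|)\,|x-x'|$$
whenever $x,x'\in\bar x(t)+\varepsilon_0B$ and $v\in F(t,x)$.

Set
$$m(t)=1+k(t)+\beta|\dot{\bar x}(t)|,\qquad Q(x)=\int_0^1\frac{|\dot x-\dot{\bar x}|^2}{m}\,dt .$$
Let $\hat X$ be the set of pairs $(x,r)\in X\times\mathbb R$ with $r\ge Q(x)$, and let $\bar\xi=(\bar x,0)$. For pairs we put $\|(x,r)\|=\|x\|+|r|$ and $d((x,r),(y,r'))=d(x,y)+|r-r'|$.

**THEOREM 2.2** *Assume $(\mathbf A_1)$ and $(\mathbf A_2)$, and let $\omega$ be a modulus. Then there are $u_0>0$ and a $d$-compact set $\hat K\subset\hat X$ containing $\bar\xi$ with the following property. If $\xi\in\hat K$, $\eta\in\hat X$ and $u=d(\xi,\bar\xi)+d(\xi,\eta)\le u_0$, then there is a $\zeta\in\hat K$ with*
$$\|\zeta-\eta\|\le\omega(u)\,d(\xi,\eta).$$

We apply this to the problem
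$$(\mathbf P)\qquad\text{minimize }\ \varphi(T,x(T))\quad\text{s.t. }\ x\in X,\ \ T\in[0,1],\ \ (T,x(T))\in S,$$
where $\varphi$ is locally Lipschitz and $S$ is closed. Fix $\bar T\in(0,1)$ and assume:

$(\mathbf A_3)$ there are $\tau<\bar T$ and $c_0$ such that $k(t)\le c_0$ and $F(t,x)\subset c_0B$ for $t\in[\tau,1]$ and $|x-\bar x(t)|\le\varepsilon_0$.

The time interval can be cut just after $\bar T$, so this is a condition near $(\bar T,\bar x(\bar T))$ only. It is no restriction for fixed end-time problems: append an interval on which $F=\{0\}$ and place $\bar T$ inside it.

Let $H(t,x,p)=\sup\{\langle p,v\rangle:v\in F(t,x)\}$. An *adjoint arc* is an absolutely continuous $p$ such that, a.e. on $[0,\bar T]$,
$$\dot p(t)\in\operatorname{conv}\{w:(w,p(t))\in N(\operatorname{Graph}F(t,\cdot),(\bar x(t),\dot{\bar x}(t)))\},\tag{2}$$
$$\langle p(t),\dot{\bar x}(t)\rangle=H(t,\bar x(t),p(t)).\tag{3}$$
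We shall also use the condition of Clarke, Loewen and Vinter (1988),
$$\operatorname*{ess\,liminf}_{t\to\bar T}H(t,\bar x(\bar T),p(\bar T))\le\mu\le\operatorname*{ess\,limsup}_{t\to\bar T}H(t,\bar x(\bar T),p(\bar T)).\tag{4}$$
We do not pursue the refinements of (4) due to Ioffe (2005) and Bettiol and Vinter (2024).

**THEOREM 2.3** *Assume $(\mathbf A_1)$–$(\mathbf A_3)$, and let $\hat K$ be given by Theorem 2.2 with $\omega(u)=\min\{u,1\}$. Then*
$$\mathcal R=\{(t,x(t),r^2):\ t\in[0,1],\ (x,r)\in\hat K\}$$
*is a compact subset of $\mathbb R^{n+2}$. For any $(-\mu,q,\lambda)\in N(\mathcal R,(\bar T,\bar x(\bar T),0))$ there is an adjoint arc $p$ with $p(\bar T)=q$ such that (4) holds.*

If $(\bar T,\bar x)$ is a local solution of $(\mathbf P)$, then $(\bar T,\bar x(\bar T),0)$ is a local minimizer of $\varphi$ on $\mathcal R\cap(S\times\mathbb R)$. So the necessary conditions for $(\mathbf P)$ follow from the multiplier rule for this finite-dimensional problem, with the same $\mathcal R$ for all $\varphi$ and $S$.

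**THEOREM 2.4** *Assume $(\mathbf A_1)$–$(\mathbf A_3)$, and let $(\bar T,\bar x)$ be admissible in $(\mathbf P)$. Then at least one of the following holds:*

*(a) there are $\lambda\ge0$, $\mu\in\mathbb R$ and an adjoint arc $p$ satisfying (4), $\lambda+|p(\bar T)|>0$ and*
$$(\mu,-p(\bar T))\in\lambda\,\partial\varphi(\bar T,\bar x(\bar T))+N(S,(\bar T,\bar x(\bar T)));$$

*(b) there are $s_0>0$ and a curve $(T_s,x_s)$, $0\le s\le s_0$, of admissible pairs starting at $(\bar T,\bar x)$, continuous in $\mathbb R\times W^{1,1}$ and Lipschitz in $\mathbb R\times C$, such that*
$$\varphi(T_{s'},x_{s'}(T_{s'}))\le\varphi(T_s,x_s(T_s))-(s'-s)\quad\text{for }s\le s'.$$

Excluding (b) is strictly weaker than local minimality. For instance, take $F=[-1,1]$, $\bar x=0$, $S=\mathbb R^2$ and $\varphi=x^2\sin(1/x)$.

**REMARK 2.1** Compact sets of trajectories cannot exhaust the reachable set in countably many steps, since it need not be Borel. Indeed, any analytic set $\Gamma\subset[0,1]$ is the projection of $[0,1]^2\setminus\bigcup_jZ_j$ for some nonempty compact sets $Z_j$. Split $[1,2)$ into consecutive intervals $I_1,I_2,\dots$, and let $(a,b,y,z)$ start at zero and obey
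$$\dot a,\dot b\in\{0,1\}\ \text{ on }[0,1],\qquad\dot b\in\{-1,0\}\ \text{ on }[2,3],$$
$$\dot y\in\{-1,1\},\quad\dot z=\min\big\{1,\big(|y|-\operatorname{dist}((a,b),Z_j)\big)_+\big\}\ \text{ on }I_j .$$
All other derivatives are zero. A solution can keep $z=0$ exactly when all the distances are positive, and it can then return $y$ to zero at the end of each $I_j$. Hence $(a,0,0,0)$ is reachable at time 3 if and only if $a\in\Gamma$.

**REMARK 2.2** The term $d(x,A)$ cannot be removed from (1). Consider $\dot x_1\in\{-1,1\}$, $\dot x_2=\min\{x_1^2,4\}$, $x(0)=0$. If the error in (1) were $o(d(x,y))$, needle variations at a minimizer of $x_2(1)$ on $K$ would give $p\dot x_1=|p|$, where $p(t)=-2\int_t^1x_1\,ds$. Then $(px_1)'=2x_1^2+|p|$ would have zero integral, which is impossible.

Nor can boundedness be dropped from Theorem 2.1. For $F\equiv\mathbb R$, let $y$ be $x$ plus a narrow spike of height one. Then $d(x,y)=2$, while by equicontinuity the uniform distance from $y$ to $K$ is at least $1/2-o(1)$. This is why Theorem 2.2 involves $Q$.

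## 3. An auxiliary problem

We work with Young measures; see Valadier (1990) for the facts quoted here. Let $Z$ be the convex set of pairs $\nu=((\nu_t),r_\nu)$, where $(\nu_t)_{t\in[0,1]}$ is a measurable family of probability measures on $\mathbb R^n$ and
$$\iint|v|^2\,d\nu_t\,dt\le r_\nu\le1 .$$
Put $x_\nu(t)=\int_0^t\int v\,d\nu_s\,ds$.

The *weak topology* of $Z$ is generated by $r_\nu$ and the integrals $\iint g(t,v)\,d\nu_t\,dt$ with $g$ continuous and compactly supported. It is compact and metrizable. For a Carathéodory integrand $g$, the integral is weakly continuous if $|g|\le g_0(t)+C|v|$ with $g_0$ summable, and weakly lower semicontinuous if $g\ge0$. The map $\nu\mapsto x_\nu$ is continuous into $C[0,1]$. Topological terms in $Z$ refer to the weak topology unless $d$ is mentioned.

Let $W$ be the Kantorovich distance between probability measures, and set
$$d(\nu,\nu')=|r_\nu-r_{\nu'}|+\int_0^1W(\nu_t,\nu'_t)\,dt\le3 .$$
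This metric is complete, and $d$-convergence implies weak convergence.

Call $a\in Z$ *ordinary* if almost all $a_t$ are Dirac measures. In this case
$$d(\nu,a)=|r_\nu-r_a|+G_a(\nu),\qquad G_a(\nu)=\iint|v-\dot x_a(t)|\,d\nu_t\,dt,$$
which is continuous in $\nu$. Hence *a closed set of ordinary elements is $d$-compact*.

Fix a closed set $Y\subset Z$ and a nonempty $d$-compact set $A\subset Y$ of ordinary elements. Define
$$\rho_0(\nu,\nu')=|r_\nu-r_{\nu'}|+\max\Big\{\|x_\nu-x_{\nu'}\|,\ \sup_{a\in A}|G_a(\nu)-G_a(\nu')|\Big\}.$$
Then
$$|d(\nu,a)-d(\nu',a)|\le\rho_0(\nu,\nu')\quad\text{for }a\in A.\tag{5}$$

A *gauge* is a continuous pseudometric $\rho$ on $Z$ such that $\rho_0\le\rho\le d$ and
$$\rho(\nu,(1-\theta)\nu+\theta\nu')\le\theta\rho(\nu,\nu')\quad\text{for }\theta\in[0,1].$$
Since $A$ is $d$-compact, $\rho_0$ is itself a gauge. We assume two properties of $Y$:

$(\mathbf Y_1)$ there is an $M\ge1$ such that for $\nu,\nu'\in Y$ and $\theta\in[0,1]$ some $\nu^\theta\in Y$ satisfies
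$$d\big(\nu^\theta,(1-\theta)\nu+\theta\nu'\big)\le M\theta\rho_0(\nu,\nu');$$

$(\mathbf Y_2)$ if $\nu^i\in Z$ converge weakly to an element of $Y$, then $d(\nu^i,Y)\to0$.

For a coordinate index $l$, define the *dispersion*
$$V_l(\nu)=\iiint|\tanh v_l-\tanh w_l|\,d\nu_t(v)\,d\nu_t(w)\,dt .$$
An element is ordinary exactly when all its dispersions vanish.

The auxiliary problem is to maximize, near a given element of $Y$, a functional
$$G(\nu)=\int_0^1\psi(t)\int\tanh v_l\,d\nu_t\,dt,\qquad0\le\psi\le1.\tag{6}$$
Such a $G$ is affine and continuous, has Lipschitz constant one with respect to $d$, and satisfies $|G|\le1$. We first choose $\psi$ so that every dispersed element can be improved.

**PROPOSITION 3.1** *Given a gauge $\rho$, an index $l$ and $\sigma,\delta>0$, there is a functional (6) with the following property. For every $\nu\in Y$ with $V_l(\nu)\ge\sigma$ there is a $\nu'\in Y$ such that*
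$$\rho(\nu,\nu')\le\delta,\qquad G(\nu')\ge G(\nu)+\sigma^2/32 .$$

*Proof.* Fix an integer $P\ge4/\sigma^2$. Divide $[0,1)$ into $J$ equal blocks, and each block into $P$ cells of length $h=1/(JP)$, numbered $0,\dots,P-1$. Let $\psi=i/P$ on the cells with number $i$. Let $I$ be the union of the cells with number zero.

For $t\in I$ put $t_i=t+ih$, and take independent random vectors with laws $\nu_{t_0},\dots,\nu_{t_{P-1}}$. Arrange them in increasing order of the $l$-th coordinate, breaking ties by index. Let $\tilde\nu_{t_i}$ be the law of the vector in place $i$, and put $r_{\tilde\nu}=r_\nu$. Then
$$\sum_i\tilde\nu_{t_i}=\sum_i\nu_{t_i},\tag{7}$$
so $\tilde\nu\in Z$.

Let $U_i$ be the hyperbolic tangent of the $l$-th coordinate of the $i$-th original vector, and let $U_{(i)}$ be the ordered values. Then
$$\sum_ii\,(U_{(i)}-U_i)=\sum_{i<j}\big(\max\{U_i,U_j\}-U_j\big)=\sum_{i<j}(U_i-U_j)_+ .$$
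Put $a_i(z)=\operatorname{Prob}(U_i>z)$ and $b_i=a_i(1-a_i)\le1/4$. For $i<j$,
$$\mathbb E(U_i-U_j)_+=\int_{-1}^1a_i(1-a_j)\,dz\ge\int_{-1}^1b_ib_j\,dz .$$
The integral of $\sum_ib_i$ over $I\times[-1,1]$ equals $V_l(\nu)/2$, and this set has measure $2/P$. By the Cauchy–Schwarz inequality,
$$G(\tilde\nu)-G(\nu)\ge\frac1P\int_I\int_{-1}^1\Big[\frac12\Big(\sum_ib_i\Big)^2-\frac P{32}\Big]dz\,dt\ge\frac{V_l(\nu)^2}{16}-\frac1{16P}\ge\frac{3\sigma^2}{64}.$$

Now let $J\to\infty$. By (7), the integrals of a continuous compactly supported $g$ against $\nu$ and $\tilde\nu$ differ by a quantity that tends to zero uniformly in $\nu$. So if $\nu^J$ converge along a subsequence, their rearrangements have the same limit. Compactness of $Y$, continuity of $\rho$ and $(\mathbf Y_2)$ give
$$\sup_{\nu\in Y}\big[\rho(\nu,\tilde\nu)+d(\tilde\nu,Y)\big]\to0 .$$
Take $J$ for which this supremum is less than $\min\{\delta,\sigma^2/64\}$, and let $\nu'\in Y$ nearly realize $d(\tilde\nu,Y)$. ∎

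Let $\rho\le\rho'$ be gauges. We call a closed set $C\subset Y$ *$(\rho,\rho')$-regular with constants $\varepsilon,L$* if for any $c\in C$ and $\nu\in Y$ there is a $c'\in C$ with
$$\rho(\nu,c')\le\varepsilon\rho'(\nu,c),\qquad d(\nu,c')\le L\rho'(\nu,c).$$

**PROPOSITION 3.2** *Given a gauge $\rho$, an index $l$ and $\sigma,\varepsilon\in(0,1)$, there are a closed set $C\subset Y$, a gauge $\rho'\ge\rho$ and an $L$ such that*

*(a) $V_l<\sigma$ on $C$;*

*(b) $C$ contains every $\nu\in Y$ with $d(\nu,A)\le\sigma^2/256$;*

*(c) $C$ is $(\rho,\rho')$-regular with constants $\varepsilon,L$.*

*Proof.* Set
$$\gamma=\frac{\sigma^2}{64},\quad\alpha=\frac{\varepsilon}{4M},\quad\kappa=\frac{\alpha\varepsilon\gamma^2}{128},\quad\lambda_0=\frac{\alpha\varepsilon\gamma}{12},\quad\delta=\lambda_0e^{-2/\kappa},$$
and let $\phi(u)=\kappa\log(1+u/\delta)$. This function is increasing and subadditive, and
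$$\phi(\lambda_0)>2,\qquad\phi(u+w)-\phi(u)\le\frac{\kappa w}{\delta+u}\quad(u,w\ge0).\tag{8}$$
Take $G$ from Proposition 3.1, and define the gauge
$$\rho'(\nu,\nu')=\max\{\rho(\nu,\nu'),|G(\nu)-G(\nu')|\}.$$

Say that $\nu'\in Y$ *improves* $\nu\in Y$ if
$$G(\nu')>G(\nu)+\gamma+\phi(\rho(\nu,\nu')).$$
This forces $\rho(\nu,\nu')<\lambda_0$. Let $C$ be the set of elements of $Y$ that cannot be improved. It is closed.

Part (a) follows from Proposition 3.1, since $\phi(\delta)<\gamma$. To prove (b), suppose that $d(\nu,a)\le\gamma/4$ for some $a\in A$ and that $\nu'$ improves $\nu$. By (5), $d(\nu,\nu')\le\gamma/2+\lambda_0<\gamma$. This contradicts the Lipschitz property of $G$.

We prove (c) with $L=9/\delta$. Let $c\in C$, $\nu\in Y$ and $s=\rho'(\nu,c)$. We may assume that $\nu\notin C$, and then $s>0$. Note that the bound $d(\nu,c')\le Ls$ is automatic if $s\ge\delta/3$.

If $s\ge\lambda_0/\varepsilon$, let $c'$ maximize $G-\phi(\rho(\nu,\cdot))$ on $Y$. Then $c'\in C$ by subadditivity of $\phi$, and $\rho(\nu,c')<\lambda_0\le\varepsilon s$, as required.

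Suppose now that $s<\lambda_0/\varepsilon$. Let $\nu^*$ be a $\rho$-nearest point to $\nu$ in the compact set
$$Y^*=\{\nu'\in Y:G(\nu')\ge G(\nu)+\gamma\},$$
and put $\lambda=\rho(\nu,\nu^*)$. Since $\nu$ can be improved, $Y^*$ is nonempty and $\lambda<\lambda_0$. Set
$$\Lambda=\lambda+\delta+s,\qquad\theta=\alpha s/\Lambda .$$
Then $\Lambda\le3\lambda_0/\varepsilon=\alpha\gamma/4$, that is, $s\le\theta\gamma/4$. Applying $(\mathbf Y_1)$ to $\nu$ and $\nu^*$, we get $\nu^\theta\in Y$ with
$$\rho(\nu,\nu^\theta)\le2M\theta\lambda\le\varepsilon s/2,\qquad d(\nu,\nu^\theta)\le6M\theta\le Ls,$$
$$G(\nu^\theta)\ge G(\nu)+\theta(\gamma-M\lambda)\ge G(\nu)+\theta\gamma/2\ge G(c)+\theta\gamma/4 .$$

Consider any $c'\in Y$ with $G(c')\ge G(\nu^\theta)$ and $\rho(\nu,c')\le s$. Suppose that $\nu'$ improves $c'$, and put $u=\rho(c',\nu')$. Since $\nu'$ does not improve $c$, and $\rho(c,\nu')\le u+2s$, we have
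$$G(c)+\theta\gamma/4+\gamma+\phi(u)<G(\nu')\le G(c)+\gamma+\phi(u+2s).$$
By (8),
$$\delta+u<\frac{8\kappa s}{\theta\gamma}=\frac{\varepsilon\gamma\Lambda}{16}.\tag{9}$$
It remains to choose $c'$ so that (9) is impossible.

If $\Lambda\ge4s$, take $c'=\nu^\theta$. An element improving it belongs to $Y^*$. Hence $u\ge\lambda-s$ and $\delta+u\ge\Lambda-2s\ge\Lambda/2$, contrary to (9).

If $\Lambda<4s$, then $s>\delta/3$. Let $c'$ maximize $G-\frac4{\varepsilon s}\rho(\nu^\theta,\cdot)$ on $Y$. Then $G(c')\ge G(\nu^\theta)$ and $\rho(\nu^\theta,c')\le\varepsilon s/2$, so $\rho(\nu,c')\le\varepsilon s$. By the triangle inequality, an element improving $c'$ satisfies
$$\gamma<G(\nu')-G(c')\le\frac{4u}{\varepsilon s}.$$
Hence $u>\varepsilon\gamma s/4>\varepsilon\gamma\Lambda/16$, again contrary to (9). ∎

## 4. Proof of the main theorems

**Step 1: Intersections of regular sets.** We keep the setting of Section 3. Suppose that $C$ is $(\rho_0,\rho)$-regular with constants $\varepsilon\le1$ and $L$. Suppose that $C'$ is $(\rho,\rho')$-regular with constants $\varepsilon',L'$, where $\varepsilon'(1+L)\le1/2$. We claim that $C\cap C'$ is $(\rho_0,\rho')$-regular, with first constant
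$$\varepsilon+4\varepsilon'(1+L).\tag{10}$$

Let $c\in C\cap C'$, $\nu\in Y$ and $s=\rho'(\nu,c)$. Choose $c_1\in C$ with $\rho_0(\nu,c_1)\le\varepsilon s$ and $d(\nu,c_1)\le Ls$, and put $c_0'=c$. Given $c_i\in C$ and $c'_{i-1}\in C'$, let $s_i=\rho'(c_i,c'_{i-1})$. Regularity of $C'$ gives $c_i'\in C'$ with
$$\rho(c_i,c_i')\le\varepsilon's_i,\qquad d(c_i,c_i')\le L's_i .$$
Regularity of $C$ then gives $c_{i+1}\in C$ with
$$\rho_0(c_i',c_{i+1})\le\varepsilon's_i,\qquad d(c_i',c_{i+1})\le L\varepsilon's_i\le s_i/2 .$$
Thus $s_{i+1}\le s_i/2$ and $\sum s_i\le2(1+L)s$. Both sequences $d$-converge to the same point of $C\cap C'$, and summing the estimates proves the claim. It is essential that (10) does not involve $L'$.

**Step 2: The core of $Y$.** Let $\omega$ be a modulus. Put $\sigma_j=2^{-j}$ and $u_j=\sigma_j^2/512$ for $j\ge1$. Apply Proposition 3.2 successively, with the gauge $\rho_{j-1}$, the index $l\equiv j\pmod n$, and the numbers $\sigma_j,\varepsilon_j$. This gives sets $C_j$ and gauges $\rho_j$.

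We choose $\varepsilon_j$ so small that, for each $i\le j$, the set $C_i\cap\dots\cap C_j$ is $(\rho_0,\rho_j)$-regular with first constant strictly less than $\omega(u_i)$. By (10) and induction this is possible, since only finitely many conditions arise at each stage.

Let $K_i=\bigcap_{j\ge i}C_j$ and $K=K_1$. These closed sets contain $A$, and all dispersions vanish on them. So they consist of ordinary elements and are $d$-compact.

Take $c\in K$ and $\nu\in Y$, $\nu\ne c$. Put $u=d(c,A)+d(c,\nu)$, and let $i\ge1$ be the least index with $u_i\le u$. For each $j\ge i$ there is a $c^j\in C_i\cap\dots\cap C_j$ with $\rho_0(\nu,c^j)\le\omega(u_i)d(c,\nu)$. A weak cluster point $c'$ of this sequence belongs to $K_i$ and satisfies
$$\rho_0(\nu,c')\le\omega(u)\,d(c,\nu),\qquad d(c',A)\le2u,\tag{11}$$
the second inequality by (5). For $j<i$ we have $2u<\sigma_j^2/256$, so $c'\in C_j$ by Proposition 3.2(b). Thus (11) holds with $c'\in K$.

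**Step 3: A Filippov estimate.** Suppose that $x_0=0$ and that, for a constant $k\ge1$,
$$\operatorname{dist}(0,F(t,x))\le1,\qquad\operatorname{dist}(v,F(t,x'))\le k(1+|v|)|x-x'|\tag{12}$$
for all $t,x,x'$ and all $v\in F(t,x)$.

For any $v\in\mathbb R^n$, a nearest point $v'\in F(t,x)$ satisfies $|v'-v|\le1+|v|$, and so $1+|v'|\le2(1+|v|)$. Hence $\operatorname{dist}(v,F(t,\cdot))$ is Lipschitz with constant $2k(1+|v|)$. For $\nu\in Z$ and continuous $x$, set
$$D(\nu,x)=\iint(1+|v|)\operatorname{dist}(v,F(t,x(t)))\,d\nu_t\,dt,\qquad D(\nu)=D(\nu,x_\nu).$$
Since $\iint(1+|v|)^2d\nu_t\,dt\le4$, we have
$$D(\nu,x)\le4,\qquad|D(\nu,x)-D(\nu,x')|\le8k\|x-x'\|.\tag{13}$$
It follows that $D(\nu)$ is lower semicontinuous.

Let $M_0=100ke^{8k}$, and suppose that $D=D(\nu)\le1/(2M_0)$. We show that there is a family $\hat\nu_t$, concentrated on $F(t,x_{\hat\nu}(t))$, such that
$$\int W(\nu_t,\hat\nu_t)\,dt+\Big|\iint|v|^2d(\hat\nu_t-\nu_t)\,dt\Big|\le M_0D.\tag{14}$$

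Following Filippov (1967), start with $v^0(t,v)=v$. Put $x^i(t)=\int_0^t\int v^i\,d\nu_s\,ds$, and let $v^{i+1}(t,v)$ be a measurably chosen nearest point to $v^i(t,v)$ in $F(t,x^i(t))$. Write $g_i=|x^{i+1}-x^i|$. Then $g_0\le D$ and
$$|v^{i+1}-v^i|\le k(1+|v^i|)\,g_{i-1}(t)\quad(i\ge1).$$
Let $a(t)=4k\int_0^t\int(1+|v|)\,d\nu_s\,ds\le8k$. Simultaneous induction gives
$$1+|v^i|\le2(1+|v|)\exp(ke^{8k}D)\le4(1+|v|),\qquad g_i(t)\le D\,a(t)^i/i!\,.$$
Hence $x^i$ converge uniformly to some $\hat x$, and $v^i$ converge to some $\hat v\in F(t,\hat x(t))$. Moreover,
$$|\hat v-v|\le\operatorname{dist}(v,F(t,x_\nu(t)))+4ke^{8k}D(1+|v|),\qquad1+|v|+|\hat v|\le5(1+|v|).$$
Let $\hat\nu_t$ be the image of $\nu_t$ under $\hat v(t,\cdot)$. Multiplying the last two inequalities and integrating gives (14).

**Step 4: Verification of $(\mathbf Y_1)$ and $(\mathbf Y_2)$.** Under (12) we consider two closed sets of the form $Y=\{\nu\in Z:E(\nu)=0\}$:

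(i) $E(\nu)=D(\nu)+1-r_\nu$, in the case when $F(t,x)\subset B$ for all $t,x$;

(ii) $E(\nu)=\big(D(\nu)-8(r_\nu-\tfrac12)_+\big)_+$, in the general case.

In (ii), elements of $Y$ with $r_\nu>1/2$ need not be relaxed solutions. They are included so that the bound $r_\nu\le1$ does not obstruct the corrections below.

In both cases every $\nu\in Z$ is within $d$-distance $6M_0E(\nu)$ of some element of $Y$. In (i), take $(\hat\nu,1)$ if $D\le1/(2M_0)$, and any element of $Y$ otherwise. In (ii) there are three possibilities:

- If $r_\nu\ge1/2$, increase $r_\nu$ by $E(\nu)/8$. It remains at most 1, by (13).
- If $r_\nu<1/2$ and $D\le1/(2M_0)$, take $(\hat\nu,r_\nu+M_0D)$.
- If $r_\nu<1/2$ and $D>1/(2M_0)$, increase $r_\nu$ to 1.

The function $D(\cdot,x)$ is affine. So for $\nu,\nu'\in Y$, (13) gives
$$E((1-\theta)\nu+\theta\nu')\le16k\theta\|x_\nu-x_{\nu'}\|+16\theta|r_\nu-r_{\nu'}|.$$
This proves $(\mathbf Y_1)$ with $M=96kM_0$.

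Now let $\nu^i\to\nu\in Y$ and $R\ge1$. Take a continuous compactly supported $\chi:\mathbb R^n\to[0,1]$ equal to one on $RB$. Replace $\nu^i_t$ by $\chi\nu_t^i$, and put the remaining mass at zero. The resulting element $\nu^{i,R}$, with the same $r$, satisfies $d(\nu^{i,R},\nu^i)\le1/R$. By (13) and weak convergence,
$$\limsup_iD(\nu^{i,R})\le D(\nu)+R^{-2}+8k/R .$$
Hence $\limsup_iE(\nu^{i,R})\le9k/R$, and $\limsup_id(\nu^i,Y)\le(1+54kM_0)/R$. Letting $R\to\infty$ proves $(\mathbf Y_2)$.

**Step 5: Normalization.** For Theorem 2.1, put $m=1+k(\cdot)$ and $\bar m=\int_0^1m\,dt$. Use the new time $\bar m^{-1}\int_0^tm\,ds$ and the new state $(x-x_0)/\bar m$. The new inclusion has values in $B$ and satisfies (12). Both $\|\cdot\|$ and $d$ are divided by $\bar m$, which only rescales the argument of $\omega$. The ordinary elements of the set $Y$ in (i) are exactly the solutions, so (11) gives (1).

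For Theorem 2.2, first replace $F$ by the mapping
$$(t,x)\mapsto F(t,\bar x(t)+\pi(x))-\dot{\bar x}(t),$$
where $\pi$ is the projection onto $\varepsilon_0B$. Then change time and divide the state by $\bar m$ as above, now with the function $m$ of Section 2. We obtain (12) with the constant $\bar m\max\{1,\beta\}$. The integral of the squared new velocity is $Q/\bar m$, so $r$ scales in the same way as $\|\cdot\|$ and $d$.

Take $Y$ as in (ii), and let $A$ consist of the zero arc with $r=0$. In a sufficiently small closed $d$-ball of radius $2u_0$ about this point, we have $r_\nu\le1/2$ and the projection is inactive. In this ball the ordinary elements of $Y$ are therefore exactly the elements of $\hat X$. By (11), the intersection of $K$ with the ball is the required set $\hat K$. ∎

## 5. Normals and curves of descent

In this section $(\mathbf A_1)$–$(\mathbf A_3)$ hold and $\omega(u)=\min\{u,1\}$.

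We use the following case of the Euler–Lagrange theorem (Ioffe, 1997; Vinter, 2000, Chapter 7). Suppose that a solution is a $W^{1,1}$-local minimizer of $-\langle q,x(T)\rangle$, with $T$ and $x(0)$ fixed, and that $(\mathbf A_1)$ and $(\mathbf A_2)$ hold around it. Then there is an arc $p$ with $p(T)=q$ which satisfies (2) and (3) along this solution on $[0,T]$.

The next proposition is the usual passage to the limit, adapted to the metric of $\hat X$.

**PROPOSITION 5.1** *Let $T_i\to\bar T$, $(\mu_i,q_i)\to(\mu,q)$ and $\varepsilon_i\to0$, and let $\xi_i=(x_i,r_i)\to\bar\xi$ in $(\hat X,d)$. Suppose that, for each $i$,*
$$\langle q_i,y(t)-x_i(T_i)\rangle-\mu_i(t-T_i)\le\varepsilon_i\big(|t-T_i|+d(\eta,\xi_i)\big)\tag{15}$$
*for all $t$ near $T_i$ and all $\eta=(y,r)\in\hat X$ near $\xi_i$. Then there is an adjoint arc $p$ with $p(\bar T)=q$ such that (4) holds.*

*Proof.* We consider large $i$ only, and $C$ denotes constants independent of $i$. Put $w_i=\dot x_i-\dot{\bar x}$ and
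$$\ell_i(t,v)=|v-\dot x_i(t)|+\frac{\big|\,|v-\dot{\bar x}(t)|^2-|w_i(t)|^2\big|}{m(t)} .$$
Let $y$ be a solution on $[0,T_i]$ with $\int_0^{T_i}\ell_i(t,\dot y)\,dt$ small. By $(\mathbf A_3)$ and Filippov's theorem, it extends to $[0,1]$ with
$$\int_{T_i}^1\ell_i(t,\dot y)\,dt\le C|y(T_i)-x_i(T_i)| .$$
Use (15) with $t=T_i$ and $r=r_i+Q(y)-Q(x_i)$. It shows that $x_i$ minimizes, among such $y$,
$$-\langle q_i,y(T_i)\rangle+\varepsilon_i'\int_0^{T_i}\ell_i(t,\dot y)\,dt,\qquad\varepsilon_i'=C\varepsilon_i .$$

Add the integral as a state variable, so that the velocity sets become $\{(v,\ell_i(t,v)):v\in F(t,x)\}$. They satisfy a condition of the form $(\mathbf A_2)$. Indeed, when $x$ moves to $x'$ and $v$ to a nearest point of $F(t,x')$, the pair $(v,\ell_i)$ changes by at most
$$C\big(m+|v-\dot{\bar x}|^2/m\big)|x-x'|\le C\big(m+|w_i|^2/m+\ell_i(t,v)\big)|x-x'| .$$
The quoted theorem and the sum rule give $p_i$ with $p_i(T_i)=q_i$ such that, a.e. on $[0,T_i]$,
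$$\dot p_i\in\operatorname{conv}\{w:(w,p_i)\in N(\operatorname{Graph}F(t,\cdot),(x_i,\dot x_i))+\{0\}\times\theta_iB\},$$
$$\langle p_i,v-\dot x_i\rangle\le\varepsilon_i'\ell_i(t,v)\quad\text{for all }v\in F(t,x_i(t)).$$
Here $\theta_i=\varepsilon_i'(1+2|w_i|/m)$. By $(\mathbf A_2)$, the vectors $w$ in the first formula satisfy $|w|\le(m+\beta|w_i|)(|p_i|+\theta_i)$.

Since $Q(x_i)\to0$, we may assume that $w_i\to0$ a.e. and that $|w_i|^2/m$ has a summable majorant. Extend $p_i$ as a constant beyond $T_i$. By Gronwall's inequality, a subsequence converges uniformly to some $p$, with derivatives converging weakly in $L^1$. Clearly $p(\bar T)=q$.

The normal cone mapping has closed graph. So, for almost every $t<\bar T$, the distance from $\dot p_i(t)$ to the compact convex set in (2) tends to zero. Mazur's lemma now gives (2). Every point of $F(t,\bar x(t))$ is a limit of points of $F(t,x_i(t))$, which gives (3).

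To prove (4), first take $\eta=\xi_i$ and $t=T_i-h$ in (15). For small $h>0$ this yields
$$\mu_i\le\frac1h\int_{T_i-h}^{T_i}H(t,x_i(t),q_i)\,dt+\varepsilon_i .$$
Next choose a measurable $v(t)\in F(t,x_i(t))$ maximizing $\langle q_i,\cdot\rangle$ on $[T_i,T_i+h]$. Filippov's theorem gives $y\in X$, equal to $x_i$ on $[0,T_i]$, with
$$y(T_i+h)=x_i(T_i)+\int_{T_i}^{T_i+h}v\,dt+O(h^2),\qquad\int_0^1\ell_i(t,\dot y)\,dt\le Ch .$$
By (15),
$$\frac1h\int_{T_i}^{T_i+h}H(t,x_i(t),q_i)\,dt\le\mu_i+C\varepsilon_i+O(h).$$
Letting $h\to0$ and then $i\to\infty$ in the two inequalities, and using $(\mathbf A_3)$, we obtain (4). ∎

*Proof of Theorem 2.3.* The set $\mathcal R$ is a continuous image of $[0,1]\times\hat K$, hence compact. The given normal is a limit of proximal normals $(-\mu_i,q_i,\lambda_i)$ at points $(T_i,x_i(T_i),r_i^2)$, where $\xi_i=(x_i,r_i)\in\hat K$, $T_i\to\bar T$ and $r_i\to0$. Since $d(x_i,\bar x)^2\le r_i\int_0^1m\,dt$, we have $\xi_i\to\bar\xi$.

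Fix a large $i$, and let $\Delta=|t-T_i|+d(\eta,\xi_i)$ be small. Theorem 2.2 gives $\zeta=(z,r')\in\hat K$ with
$$\|\zeta-\eta\|\le(d(\xi_i,\bar\xi)+\Delta)\Delta,\qquad|r'^2-r_i^2|\le4r_i\Delta+4\Delta^2 .$$
Also $|z(t)-x_i(T_i)|=O(\Delta)$, by $(\mathbf A_3)$. The proximal normal inequality, applied to the point $(t,z(t),r'^2)\in\mathcal R$, therefore gives (15) with
$$\varepsilon_i=|q_i|\,d(\xi_i,\bar\xi)+4|\lambda_i|r_i+1/i .$$
It remains to apply Proposition 5.1. ∎

*Proof of Theorem 2.4.* Suppose that (a) fails. Equip $\mathcal K=[0,1]\times\hat K$ with the metric
$$\varrho((T,\xi),(T',\xi'))=|T-T'|+\|\xi-\xi'\| .$$
Since $\hat K$ is $d$-compact, $\mathcal K$ is compact, and $\varrho$-convergence in it implies $d$-convergence. Put $\bar w=(\bar T,\bar\xi)$. For $w=(T,(x,r))$ define
$$f(w)=\varphi(T,x(T)),\qquad\Phi_\alpha(w)=\operatorname{dist}\big((T,x(T),\alpha),\mathcal E\big),$$
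where $\mathcal E=\{(t,x,b):(t,x)\in S,\ b\ge\varphi(t,x)\}$. Thus $\Phi_\alpha(w)=0$ exactly when $(T,x)$ is admissible and $f(w)\le\alpha$.

We claim that for some $c\in(0,1)$ the following holds:

$(*)$ if $\varrho(w,\bar w)\le c$, $|\alpha-f(\bar w)|\le c$ and $w$ minimizes $\Phi_\alpha+c\varrho(\cdot,w)$ on $\mathcal K$, then $\Phi_\alpha(w)=0$.

Otherwise there are counterexamples $w_i=(T_i,\xi_i)$ and $\alpha_i$, with $c_i\to0$ and $\xi_i=(x_i,r_i)$. Let $e_i$ be a nearest point of $\mathcal E$ to $(T_i,x_i(T_i),\alpha_i)$, and let $(\mu_i,-q_i,-\lambda_i)$ be the unit vector pointing from $e_i$ to this point. Along a subsequence, these vectors converge to a unit normal $(\mu,-q,-\lambda)$ to $\mathcal E$ at $(\bar T,\bar x(\bar T),f(\bar w))$. Since $\varphi$ is locally Lipschitz, this gives $\lambda\ge0$ and the inclusion in (a).

With $\Delta$ and $\zeta$ as in the preceding proof,
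$$\Phi_{\alpha_i}(t,\eta)\ge\Phi_{\alpha_i}(t,\zeta)-\|\zeta-\eta\|\ge\Phi_{\alpha_i}(w_i)-\big(2c_i+d(\xi_i,\bar\xi)+\Delta\big)\Delta .$$
On the other hand,
$$\Phi_{\alpha_i}(t,\eta)\le|(t,y(t),\alpha_i)-e_i|=\Phi_{\alpha_i}(w_i)+\mu_i(t-T_i)-\langle q_i,y(t)-x_i(T_i)\rangle+o(\Delta).$$
So (15) holds with $\varepsilon_i\to0$, and Proposition 5.1 gives an adjoint arc with $p(\bar T)=q$ satisfying (4). If $\lambda=0$ and $q=0$, then (4) would give $\mu=0$, which is impossible. Hence (a) holds. This contradiction proves $(*)$.

Choose $s_0\in(0,c^2/2]$ so small that $|f(w)-f(\bar w)|\le c/2$ whenever $\varrho(w,\bar w)\le s_0/c$. Take such a $w\in\mathcal K$ which is admissible, and let $0<h\le s_0$. Put $\alpha=f(w)-h$, and let $w'$ minimize $\Phi_\alpha+c\varrho(\cdot,w)$ on $\mathcal K$.

Since $\Phi_\alpha(w)\le h$, we have $\varrho(w,w')\le h/c$. By the triangle inequality, $w'$ also minimizes $\Phi_\alpha+c\varrho(\cdot,w')$. So $(*)$ shows that $w'$ is admissible and $f(w')\le f(w)-h$.

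Take $h=s_0/J$ and repeat this step $J$ times, starting from $\bar w$. We obtain a step function $w^J:[0,s_0]\to\mathcal K$ with admissible values and $w^J(0)=\bar w$ such that, for $s\le s'$,
$$\varrho(w^J(s),w^J(s'))\le\frac{s'-s+h}{c},\qquad f(w^J(s'))\le f(w^J(s))-(s'-s)+h .$$
Since $\mathcal K$ is compact, the Arzelà–Ascoli argument gives a subsequence converging to a $\varrho$-Lipschitz curve, which satisfies the same inequalities with $h=0$. Its points are admissible because $S$ is closed. It is continuous in $\mathbb R\times W^{1,1}$ because it lies in $\mathcal K$. This proves (b). ∎
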